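# Robust Dual Model Predictive Control without Persistent Excitation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems with hard state and input constraints, a nonsingular state matrix, and an uncertain parameter with a known prior. The disturbances are i.i.d. with a known density that is supported on a polytope, continuous on it and positive inside it. We ask whether the robust dual controller that minimizes a discounted quadratic cost identifies the system when no excitation is imposed. The answer is governed by the Fisher information of the disturbance. If this is infinite in every direction, as for uniform and truncated normal disturbances, then almost surely the infinite-horizon controller learns the true parameter or its time-averaged constraint margin tends to zero. Under a margin condition, and for every sufficiently long horizon, the limiting posterior variance is at most a constant divided by the square root of the smallest directional Fisher information. If moreover the disturbance density is Lipschitz and positive on the closed polytope, the prior density is bounded above and below, and a terminal set with a margin exists, then the parameter set and the control law converge at a polynomial rate to the true parameter and its optimal constrained law. Conversely, every density with finite Fisher information in some direction admits a system satisfying the margin condition on which the optimal controller never learns.

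## 1 Introduction

Robust adaptive Model Predictive Control (MPC) enforces constraints for every model consistent with past measurements (Lorenzen et al. 2019, Lu et al. 2021). Its performance improves as this set of models shrinks, and convergence of the set is normally obtained from a persistent excitation (PE) condition. Since regulation need not excite the system, the designer supplies the excitation and has to decide how much to pay for it.

One approach is to impose excitation explicitly. Marafioti et al. (2014) add a PE constraint to the MPC optimization. Lu and Cannon (2023) combine recursively feasible PE constraints with injected noise to obtain almost sure parameter convergence under tight disturbance bounds. Li et al. (2024) give convergence rates for set-membership estimation under an excitation assumption. Regret bounds are available for constrained controllers with designed exploration (Tranos and Proutiere 2023, Schiffer and Janson 2025, Hutchinson et al. 2026).

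Dual control (Feldbaum 1960, Mesbah 2018) leaves the decision to the cost. The controller predicts how its inputs will change its knowledge, and probes only when this pays. Heirung et al. (2017) and Parsi et al. (2022) build MPC laws on this principle, and Wang et al. (2026) study a linear-Gaussian dual problem by dynamic programming. However, we know of no theorem saying that a constrained dual controller driven only by its regulation cost identifies the system, even if the dual problem is solved exactly.

There is reason to expect that it does not. In static decision problems with discounting, an optimal agent can stop learning while its beliefs are still wrong (Rothschild 1974, Easley and Kiefer 1988, Kiefer and Nyarko 1989). Aghion et al. (1991) show that small local experiments can prevent this when observations are noiseless. With regular noise, a small experiment has no first-order value (Radner and Stiglitz 1984), although this can fail when the support of the observation moves with the parameter (see Chade and Schlee 2002). We take from this literature the idea of comparing the cost of a small probe with its value. In a constrained dynamical system, however, a probe also moves the state, the feasible inputs depend on what has been learned, and information may arrive when the constraints prevent its use.

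In this work we determine when the optimal robust dual controller learns. We use the model class of Lu and Cannon (2023), in any dimension, with a prior on the parameter, a nonsingular state matrix, and a known continuous disturbance density on a full-dimensional polytope. Let $I_f$ be the smallest directional Fisher information of the disturbance. There are three main contributions.

- For $I_f=\infty$, an infinite horizon and any discount factor, almost surely the posterior concentrates at the true parameter or the time-averaged constraint margin tends to zero (Theorem 9(a)). The second alternative does occur.
- Under a margin condition and for a sufficiently long horizon, the limiting posterior variance is $O(I_f^{-1/2})$ (Theorem 9(b)). This order is attained (Theorem 11). Thus $I_f=\infty$ is necessary and sufficient for convergence on the whole class of systems satisfying the margin condition.
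- For truncated densities, such as the truncated normal used by Lu and Cannon (2023), and a prior density bounded above and below, the same conditions make the parameter set shrink at a polynomial rate. Given a terminal set with a margin, the input converges to the optimal constrained feedback law of the true system (Theorem 10).

The controller is defined by dynamic programming. It is the ideal that dual MPC schemes approximate, and we make no claim that it is computationally tractable.

Section 2 introduces the model, gives properties of set-based identification that hold without excitation, and measures the information in a small probe. Section 3 defines the controller and proves the convergence results. Section 4 gives examples in which learning fails, and Section 5 concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb B$, set addition is $\oplus$, and $a^+=\max\{a,0\}$. Conditioning on $x_0,\dots,x_t$ is denoted by $\mathbb P_t$ and $\mathbb E_t$. Positive constants $c,C$ depend on the problem data, may change from line to line, and do not depend on time or on the prediction horizon. We use the following form of martingale convergence (Blackwell and Dubins 1962). If $Y_t$ is uniformly bounded and $Y_t\to0$ almost surely (a.s.), then

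$$\mathbb E_t\sup_{s\ge t}|Y_s|\to0\quad\text{a.s.}\tag{1}$$

## 2 Identification without excitation

### 2.1 Problem formulation

The state $x_t\in\mathbb R^{n_x}$ and input $u_t\in\mathbb R^{n_u}$ obey

$$x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+w_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,\tag{2}$$

where $\mathcal X,\mathcal U$ are compact and convex and $x_0$ is given. For $z=(x,u)$ we write $y_\theta(z)=A(\theta)x+B(\theta)u$.

**Assumption 1 (Additive disturbance).** The $w_t$ are i.i.d. with zero mean and known density $f$. The density vanishes outside a polytope $\mathcal W$, its restriction to $\mathcal W$ is continuous, and it is positive in the interior of $\mathcal W$.

**Assumption 2 (Model parameters).** (a) The map $\theta\mapsto(A(\theta),B(\theta))$ is known, affine and injective on $\mathbb R^p$. (b) The parameter $\theta^*$ is independent of the disturbances and has a known law $\pi_0$ supported in a known polytope $\Theta_0$. (c) $A(\theta)$ is nonsingular for all $\theta\in\Theta_0$.

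Probabilities refer to the joint law of $\theta^*$ and the disturbances, so almost sure statements hold for $\pi_0$-almost every parameter. Condition (c) will make every parameter relevant to control; compare Polderman (1986) for the unconstrained problem.

The regressor $\Phi(z)$ is defined by $y_\theta(z)-y_{\theta'}(z)=\Phi(z)(\theta-\theta')$, and $\Phi_t=\Phi(z_t)$. We put $\bar f=\max f$ and

$$\Omega(r)=\sup_{\|\delta\|\le r}\int|f(w-\delta)-f(w)|\,dw ,$$

which tends to zero with $r$. Following Huber (1964), we define the Fisher information in direction $d$ by

$$I(d)=\sup_\varphi\frac{\big(\mathbb E\,d^\top\nabla\varphi(w)\big)^2}{\mathbb E\,\varphi(w)^2},\qquad I_f=\inf_{\|d\|=1}I(d),\tag{3}$$

where $\varphi$ is smooth and compactly supported, with $\mathbb E\varphi(w)^2>0$. For example, a product of densities proportional to $(1-w^2)^\alpha$ on $[-1,1]$, with $\alpha\ge0$, has $I_f=\infty$ exactly when $\alpha\le1$.

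The next assumption is used only for convergence rates. It implies $\Omega(r)\le Cr$. It also implies $I_f=\infty$, by the test functions in the proof of Lemma 2(b).

**Assumption 3 (Truncated densities).** The restriction of $f$ to $\mathcal W$ is Lipschitz and strictly positive. The prior has a Lebesgue density that is bounded above and away from zero on $\Theta_0$.

### 2.2 Set-based parameter identification

The parameter set and the posterior are updated by

$$\Theta_{t+1}=\{\theta\in\Theta_t: x_{t+1}-y_\theta(z_t)\in\mathcal W\},\qquad \pi_{t+1}(d\theta)\propto f\big(x_{t+1}-y_\theta(z_t)\big)\pi_t(d\theta).\tag{4}$$

On the null event that the normalizing constant vanishes, $\pi_{t+1}$ is a point mass in $\Theta_{t+1}$. Both $\theta^*$ and $\bar\theta_t=\mathbb E_t\theta^*$ lie in $\Theta_t$. By martingale convergence, $\pi_t$ a.s. converges weakly to the law $\pi_\infty$ of $\theta^*$ given the whole trajectory. The uncertainty in the one-step prediction is

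$$\omega_t=\max_{\theta,\theta'\in\Theta_t}\|\Phi_t(\theta-\theta')\| .$$

This becomes small whether or not $\Theta_t$ does. Part (b) below is a sum-of-widths bound of the type used for bandits (Russo and Van Roy 2013; see Xu and Li 2026 for set-membership estimation).

**Lemma 1.** Let Assumptions 1 and 2 hold, and let a causal control law satisfy the constraints in (2).

(a) $\mathbb P_t\{\Theta_{t+1}\ne\Theta_t\}\le C\omega_t$, and $\omega_t\to0$ a.s.

(b) Under Assumption 3, $\sum_{t<T}\mathbb E\omega_t\le C\log^2T$ for $T\ge2$. Moreover, with probability at least $1-1/T$, for all $t\le T$ and all affine $X:\mathbb R^p\to\mathbb R$,

$$\max_{\Theta_t}X-\min_{\Theta_t}X\le C(\operatorname{Var}_{\pi_t}X)^{1/2}\log T .$$

**Proof.** (a) No parameter is removed unless $w_t$ is within $\omega_t$ of the boundary of $\mathcal W$. This gives the first claim.

Condition now on $\theta^*$ as well as on the past. If $\omega_t\ge4r$, some $\theta\in\Theta_t$ has $\delta=\Phi_t(\theta^*-\theta)$ with $\|\delta\|\ge2r$. With a probability bounded below in terms of $r>0$, the disturbance $w_t$ lies within $r$ of a maximizer of $\delta^\top w$ over $\mathcal W$. Then $w_t+\delta$ is at distance at least $r$ from $\mathcal W$, so $\theta$ is at distance at least $cr$ from $\Theta_{t+1}$. Nested nonempty compact sets converge in the Hausdorff metric, so this happens finitely often. By the conditional Borel–Cantelli lemma, $\omega_t\ge4r$ only finitely often.

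(b) Condition on $\theta^*$, and take a $1/T$-net of $\Theta_0-\theta^*$ with at most $(CT)^p$ points. For bounded $v$, the set $\mathcal W\setminus(\mathcal W+v)$ has volume at least $c\|v\|$. Hence, for a net point $\delta$, the event

$$\operatorname{dist}(w_s-\Phi_s\delta,\mathcal W)>\max_z\|\Phi(z)\|/T$$

has conditional probability at least $c\|\Phi_s\delta\|-C/T$. The indicator that no such event occurs for $s<t$, multiplied by $\exp\sum_{s<t}(c\|\Phi_s\delta\|-C/T)$, is therefore a supermartingale. This indicator equals 1 if $\delta$ is the net point nearest to $\theta-\theta^*$ for some $\theta\in\Theta_t$. The maximal inequality and a union bound give, with probability at least $1-1/T$,

$$\|\theta-\theta'\|_t\le\beta:=C\log T\qquad\text{for all }t\le T,\ \theta,\theta'\in\Theta_t,\tag{5}$$

where $\|\delta\|_t=\|\delta\|+\sum_{s<t}\|\Phi_s\delta\|$ and we take $\beta\ge2$.

Let $l_t=\max\{\|\Phi_t\delta\|:\|\delta\|_t\le1\}\le C$ and $Z_t=\int e^{-\|\delta\|_t}d\delta$. Translation by a maximizer for $l_t$ maps $\{\|\Phi_t\delta\|<l_t/2\}$ into its complement, and changes $e^{-\|\delta\|_t}$ by a factor of at most $e$. The complement thus carries at least the fraction $1/(1+e)$ of $Z_t$, so $Z_{t+1}\le e^{-cl_t}Z_t$. Since $Z_T\ge(1+CT)^{-p}Z_0$, we get $\sum_{t<T}l_t\le C\log T$. Under (5) we have $\omega_t\le\beta l_t$, which proves the first claim.

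For the second claim assume (5). Let $X$ have range $b$ on $\Theta_t$, and mean $\bar X$ and standard deviation $\varsigma$ under $\pi_t$. Choose $\theta_1\in\Theta_t$ with $|X(\theta_1)-\bar X|\ge b/2$. The map $\theta\mapsto\theta+(\theta_1-\theta)/\beta$ sends $\Theta_t$ into itself, has Jacobian at least $2^{-p}$, and moves points by at most 1 in $\|\cdot\|_t$. Since $\log f$ is Lipschitz on $\mathcal W$, it changes the posterior density by a bounded factor. The image of $\{|X-\bar X|\le2\varsigma\}$ therefore has posterior mass at least $c$. On this image $|X-\bar X|\ge b/(2\beta)-2\varsigma$, so $b\le C\beta\varsigma$. ∎

### 2.3 Information in a small probe

Fix a coordinate vector $e\in\mathbb R^{n_u}$. For a law $\pi$ on $\Theta_0$, let $\xi=B(\theta)e$ and $\bar\xi=\mathbb E_\pi\xi$. Adding $ae$ to the input adds $a\xi$ to the next state. For $h\ge0$ let $\mathcal W_h=\{w\in\mathcal W:f(w)\ge h\}$, and define

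$$f_a(w)=\mathbb E_\pi f(w-a\xi),\qquad m_a(w)=\frac{\mathbb E_\pi[(\xi-\bar\xi)f(w-a\xi)]}{f_a(w)},\qquad J_h(a,\pi)=\int_{\mathcal W_h}\|m_a\|^2f_a\,dw,$$

with $0/0=0$. Thus $m_a$ is the change in the mean of $\xi$ on observing $w+a\xi$. The integral counts only observations that could also have occurred without the probe.

**Lemma 2.** Let Assumptions 1 and 2 hold.

(a) $J_h(a,\pi)$ is weakly lower semicontinuous in $\pi$.

(b) If $J_0(a,\pi)\le Ma^2$ for all small $|a|$, then $\|\operatorname{Cov}_\pi\xi\|\le(M/I_f)^{1/2}$.

(c) Let Assumption 3 hold, let $\nu$ be the outer unit normal of a facet of $\mathcal W$, and let $X=\nu^\top\xi$ take values in an interval of length $b>0$. Then for $0<a\le c$,

$$J_0(a,\pi)+J_0(-a,\pi)\ge ca(\operatorname{Var}_\pi X)^2/b-Ca^3 .$$

**Proof.** (a) $J_h$ is the supremum, over bounded measurable vector functions $\varphi$, of

$$\mathbb E_\pi\int_{\mathcal W_h}\big(2\varphi(w)^\top(\xi-\bar\xi)-\|\varphi(w)\|^2\big)f(w-a\xi)\,dw .$$

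Each of these is weakly continuous in $\pi$, because translation is continuous in $L^1$.

(b) Let $v$ be a leading unit eigenvector of $\operatorname{Cov}_\pi\xi$. Put $\zeta=v^\top(\xi-\bar\xi)$ and $d=\mathbb E_\pi[\zeta\xi]$, so that $\|d\|=\|\operatorname{Cov}_\pi\xi\|$. Take $w\sim f$ independent of $\theta$ and a test function $\varphi$ as in (3). By the Cauchy–Schwarz inequality,

$$\big|\mathbb E[\zeta\varphi(w+a\xi)1\{w+a\xi\in\mathcal W\}]\big|^2\le Ma^2\,\mathbb E\varphi(w+a\xi)^2 .$$

Without the indicator, the expectation on the left is $a\,\mathbb E\,d^\top\nabla\varphi(w)+O(a^2)$. Let $F_i$ be the facets of $\mathcal W$ and $\nu_i$ their outer unit normals. For fixed $\xi$, continuity of $f$ on $\mathcal W$ gives

$$\mathbb E[\varphi(w+a\xi)1\{w+a\xi\notin\mathcal W\}]=\sum_i(a\nu_i^\top\xi)^+\int_{F_i}\varphi f+o(a),$$

and the left side is $O(a)$ uniformly in $\xi$. Letting $a\to0$ from either side, we obtain

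$$\Big|\pm\mathbb E\,d^\top\nabla\varphi(w)-\sum_ic_i^\pm\int_{F_i}\varphi f\Big|^2\le M\,\mathbb E\varphi(w)^2,\qquad c_i^\pm=\mathbb E_\pi[\zeta(\pm\nu_i^\top\xi)^+].\tag{6}$$

Suppose that $f(w^0)>0$ at a relative interior point $w^0$ of $F_i$. Let $\chi\ge0$ be a smooth bump function at $w^0$ whose support misses the other facets, and take $\varphi(w)=\chi(w)\exp(\nu_i^\top(w-w^0)/r)$. As $r\downarrow0$,

$$\mathbb E\varphi(w)^2\to0,\qquad \mathbb E\,d^\top\nabla\varphi(w)\to\nu_i^\top d\int_{F_i}\chi f .$$

So (6) forces $c_i^\pm=\pm\nu_i^\top d$. By definition $c_i^+-c_i^-=\nu_i^\top d$, and hence $c_i^\pm=0$. On all remaining facets $f$ vanishes. The sum in (6) is therefore zero for every $\varphi$, which gives $I(d)\le M$. The claim follows since $I(d)$ is homogeneous of degree two.

(c) Let $r_1$ be a bound on $|\nu^\top B(\theta)e|$ over $\Theta_0$. Take a compact patch of positive surface measure in the relative interior of the facet. For $w^0$ in this patch, $r\in[0,r_1]$ and small $a$, the point $w=w^0-ar\nu$ lies in $\mathcal W$, and

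$$f(w\mp a\xi)=f(w^0)1\{r\pm X\ge0\}+O(a).$$

With $\Psi(r)=\mathbb E_\pi[(X-\mathbb E_\pi X)1\{X>r\}]$, this gives

$$\nu^\top m_{\pm a}(w)f_{\pm a}(w)=\pm f(w^0)\Psi(\mp r)+O(a)$$

for almost every $r$. Since $f_{\pm a}\le\bar f$, the left side of (c) is at least $ca\int\Psi^2-Ca^3$. Finally, $\Psi$ vanishes outside an interval of length $b$ and $\int\Psi=\operatorname{Var}_\pi X$, so $\int\Psi^2\ge(\operatorname{Var}_\pi X)^2/b$. ∎

## 3 Robust dual model predictive control

### 3.1 Formulation and recursive feasibility

Throughout, $\Theta$ denotes a nonempty compact convex subset of $\Theta_0$. Let $\mathcal X(\Theta)$ be the maximal robust control invariant subset of $\mathcal X$ for $\Theta$ and $\mathcal W$ (Blanchini and Miani 2008), and put

$$\mathcal Z(\Theta)=\{z\in\mathcal X\times\mathcal U:\ y_\theta(z)\oplus\mathcal W\subseteq\mathcal X(\Theta)\ \ \forall\theta\in\Theta\}.$$

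Both sets are compact and convex, and they grow when $\Theta$ shrinks. The projection of $\mathcal Z(\Theta)$ on the state is $\mathcal X(\Theta)$. As in tube MPC, invariance is required for an arbitrary parameter in $\Theta$ at each step.

The *margin* $\mu_\Theta(z)$ of $z\in\mathcal Z(\Theta)$ is the largest $r$ such that

$$u\oplus r\mathbb B\subseteq\mathcal U,\qquad y_\theta(z)\oplus\mathcal W\oplus r\mathbb B\subseteq\mathcal X(\Theta)\quad\forall\theta\in\Theta .$$

It is Lipschitz in $z$, uniformly in $\Theta$. We write $\mu_t=\mu_{\Theta_t}(z_t)$.

**Assumption 4 (Initial feasibility).** $x_0\in\mathcal X(\Theta_0)$.

The stage cost is $\ell(z)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, and the discount factor is $\gamma\in(0,1)$. Let $\bar\ell=\max_{\mathcal X\times\mathcal U}\ell$ and $\bar S=\bar\ell/(1-\gamma)$. The terminal cost is the min-max cost, which can be guaranteed without learning. It solves

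$$S_\Theta(x)=\min_{u:\,z\in\mathcal Z(\Theta)}\Big\{\ell(z)+\max_{\theta\in\Theta}U_\Theta(y_\theta(z))\Big\},\qquad U_\Theta(y)=\gamma\,\mathbb E\,S_\Theta(y+w).\tag{7}$$

The right side is a contraction that preserves convexity, and $U_\Theta$ is continuous because $w$ has a density. Hence $S_\Theta:\mathcal X(\Theta)\to[0,\bar S]$ is well defined, $S_\Theta(x)-x^\top Qx$ is convex, and $S_\Theta$ decreases when $\Theta$ shrinks. Let $\kappa_\Theta(x)$ be the minimizer in (7). By strong convexity,

$$\Delta_\Theta(z):=\ell(z)+\max_{\theta\in\Theta}U_\Theta(y_\theta(z))-S_\Theta(x)\ge c\|u-\kappa_\Theta(x)\|^2 .\tag{8}$$

For $\Theta=\{\theta^*\}$ we write $S_*$ and $\kappa_*$. These are the optimal cost and optimal feedback law under robust constraints when the parameter is known.

The dual cost is defined by $V^0(x,\Theta,\pi)=S_\Theta(x)$ and

$$V^{j+1}(x,\Theta,\pi)=\inf_{u:\,z\in\mathcal Z(\Theta)}\big\{\ell(z)+\gamma\,\mathbb E\,V^j(x^+,\Theta^+,\pi^+)\big\},$$

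where $x^+=y_\theta(z)+w$ with $\theta\sim\pi$, and $\Theta^+,\pi^+$ are given by (4). The limit $V^\infty$ is the least expected discounted cost over all causal policies with $z_t\in\mathcal Z(\Theta_t)$.

**Algorithm 1 (Robust dual MPC with horizon $1\le N\le\infty$).** At each time $t=0,1,\dots$:

(a) Measure $x_t$, and for $t>0$ update $\Theta_t,\pi_t$ by (4).

(b) With $V_t=V^N(x_t,\Theta_t,\pi_t)$, apply an input such that $z_t\in\mathcal Z(\Theta_t)$ and

$$\ell(z_t)+\gamma\,\mathbb E_tV^{N-1}(x_{t+1},\Theta_{t+1},\pi_{t+1})\le V_t+(t+1)^{-2}.$$

The tolerance ensures that a universally measurable rule for choosing $u_t$ exists (Bertsekas and Shreve 1978). We fix any such rule, and exact minimizers are allowed. The algorithm has no PE constraint, injected noise or information reward. Assumptions 1, 2 and 4 are in force for the rest of this section.

**Proposition 3 (Recursive feasibility).** Algorithm 1 is feasible and satisfies the constraints at all times, for every $\theta^*\in\Theta_0$ and every disturbance sequence in $\mathcal W$. The costs $V^j$ are nonincreasing in $j$, and

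$$0\le V_t\le S_{\Theta_t}(x_t),\qquad \ell(z_t)+\gamma\,\mathbb E_tV_{t+1}\le V_t+(t+1)^{-2}.\tag{9}$$

**Proof.** If $z_t\in\mathcal Z(\Theta_t)$, then $x_{t+1}\in\mathcal X(\Theta_t)\subseteq\mathcal X(\Theta_{t+1})$. Using the input $\kappa_\Theta(x)$ and $S_{\Theta^+}\le S_\Theta$ gives $V^1\le V^0$. Induction gives $V^{j+1}\le V^j$, and (9) follows. ∎

### 3.2 Comparison with the min-max law

The dual cost need not be convex or smooth in the state, so we work with $S_\Theta$ instead. We show that its expectation is smooth away from the constraints, and that the advantage of dual control over min-max control vanishes along the closed loop.

**Lemma 4.** For $\rho>0$ let $\mathcal Y=\{y:y\oplus\mathcal W\oplus(\rho/2)\mathbb B\subseteq\mathcal X(\Theta)\}$. On $\mathcal Y$ the function $U_\Theta$ has a bounded gradient, and

$$c\|y-y'\|\le\|\nabla U_\Theta(y)-\nabla U_\Theta(y')\|\le C\|y-y'\| .$$

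The constants depend on $\rho$ but not on $\Theta$.

**Proof.** Since $S=S_\Theta$ is convex and bounded, it is $(4\bar S/\rho)$-Lipschitz on the points at depth at least $\rho/4$ in $\mathcal X(\Theta)$. Let $y$ be within $\rho/8$ of $\mathcal Y$, and let $\|v\|\le\rho/8$. The second difference $S(x+v)+S(x-v)-2S(x)$ is at least $2v^\top Qv$. Its integral along a chord of $y\oplus\mathcal W$ parallel to $v$ telescopes to two end terms, each at most $C\|v\|^2$. Using $f\le\bar f$, we get

$$c\|v\|^2\le U_\Theta(y+v)+U_\Theta(y-v)-2U_\Theta(y)\le C\|v\|^2 .$$

Thus $U_\Theta$ is Lipschitz, strongly convex and semiconcave on a convex neighbourhood of $\mathcal Y$, which gives the claims. ∎

Define

$$D_t=S_{\Theta_t}(x_t)-V_t\ge0,\qquad \Delta_t=\Delta_{\Theta_t}(z_t)\ge0,\qquad r_t=\omega_t+\Omega(\omega_t)+(t+1)^{-2}.$$

**Lemma 5.** $D_t+\Delta_t\to0$ a.s. Under Assumption 3, $\sum_{t<T}\mathbb E(D_t+\Delta_t+r_t)\le C\log^2T$ for $T\ge2$.

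**Proof.** The values $U_{\Theta_t}(y_\theta(z_t))$, $\theta\in\Theta_t$, differ by at most $\bar S\,\Omega(\omega_t)$. Together with Lemma 1(a), this gives

$$S_{\Theta_t}(x_t)+\Delta_t\le\ell(z_t)+\gamma\,\mathbb E_tS_{\Theta_{t+1}}(x_{t+1})+Cr_t .$$

By (9), $D_t+\Delta_t\le\gamma\,\mathbb E_tD_{t+1}+Cr_t$. Iterating gives $D_t+\Delta_t\le C\,\mathbb E_t\sup_{s\ge t}r_s$, which tends to zero by (1) and Lemma 1(a). Taking expectations, summing over $t$ and using Lemma 1(b) gives the second claim. ∎

### 3.3 The value of probing

If a probe of size $a$ carried much more than $a^2$ information, dual control would have a definite advantage over min-max control. The next lemma makes this precise. Fix $\rho>0$, $q\in(0,1]$ and an integer $k$ with $2\le k<N$. Define

$$q_{t+1}=\mathbb P_{t+1}\{\mu_s\ge\rho\text{ for some }s\in[t+2,t+k]\},$$

$$\mathcal E_t=\mathbb E_t\Big[(q-q_{t+1})^++\sum_{s=t}^{t+k}\big(D_s+\Delta_s+r_s+\|\bar\theta_s-\bar\theta_t\|^2\big)\Big].$$

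**Lemma 6.** There are constants $a_0,C>0$ such that, whenever $\mu_t\ge\rho$,

$$J_h(a,\pi_t)\le Ca^2+C\mathcal E_t/h\qquad\text{for all }|a|\le a_0,\ h\in(0,1].\tag{10}$$

The constants depend on $\rho,q,k$. They do not depend on $\pi_0$, and depend on $f$ only through $\bar f$ and $\mathcal W$.

**Proof.** Condition on the history up to time $t$. Write $\Theta=\Theta_t$ and $\bar\theta=\bar\theta_t$, and drop the subscript $\Theta$.

*Step 1: the gain from changing the input.* Let $G(z,\theta)=S(x)-\ell(z)-U(y_\theta(z))$. For $\theta\in\Theta$ we have $G\ge-\Delta(z)$, so $G\ge0$ under the min-max law. Any causal policy that starts at $x_t$ and keeps $z'_s\in\mathcal Z(\Theta)$ is feasible in the dual problem. Since $V^N\le V^j$ for $j\le N$, telescoping gives

$$D_t\ge\mathbb E_t\sum_{s=t}^{t+j-1}\gamma^{s-t}G(z'_s,\theta^*).\tag{11}$$

For $\mu(z)\ge\rho$, define

$$\lambda(z)=\nabla U(y_{\bar\theta}(z)),\qquad g(z)=2Ru+B(\bar\theta)^\top\lambda(z).$$

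Both are bounded. Let $a_0=\rho/(2\max\{1,\max_{\Theta_0}\|B(\theta)\|\})$. For $\|v\|\le a_0$ the pair $(x,u+v)$ lies in $\mathcal Z(\Theta)$. By Lemma 4 there is a constant $L$ such that

$$G((x,u+v),\theta)\ge-\Delta(z)-v^\top\big[g(z)+(B(\theta)-B(\bar\theta))^\top\lambda(z)\big]-L\|v\|^2-C\|\Phi(z)(\theta-\bar\theta)\|.\tag{12}$$

Using (11) with $j=1$ and $v=-cg(z_t)$, for a small constant $c$, gives $\|g(z_t)\|^2\le C(D_t+\Delta_t+\omega_t)$. The same argument applies at any later time $s$ with $\Theta_s=\Theta$ and $\mu_s\ge\rho$. Since $g$ is Lipschitz in $\bar\theta$, at such times

$$\|g(z_s)\|^2\le C\big(D_s+\Delta_s+\omega_s+\|\bar\theta_s-\bar\theta\|^2\big).\tag{13}$$

*Step 2: $\lambda$ avoids hyperplanes.* On $\{\mu\ge\rho\}$ the map $z\mapsto(\lambda(z),g(z))$ has a Lipschitz inverse. Indeed, $\lambda$ determines $y_{\bar\theta}(z)$ by Lemma 4, the pair $(\lambda,g)$ determines $u$, and $x=A(\bar\theta)^{-1}(y_{\bar\theta}(z)-B(\bar\theta)u)$. Therefore, for a unit vector $d$ and $\varepsilon\le1$, the set

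$$\mathcal N(d)=\{x:\ \exists u,\ \mu(z)\ge\rho,\ \|g(z)\|\le\varepsilon,\ |d^\top\lambda(z)|\le\varepsilon\}$$

is covered by $C\varepsilon^{1-n_x}$ balls of radius $C\varepsilon$. We fix the constant $\varepsilon$ so that their total volume is at most $q/(2k\bar f)$.

*Step 3: a policy that probes and then uses the result.* Let $\xi=B(\theta^*)e$, and compute $\bar\xi,f_a,m_a$ from $\pi_t$. At time $t$ the comparison policy applies $u_t+ae$. It then forms

$$\hat w=x_{t+1}-y_{\bar\theta}(z_t),\qquad m=m_a(\hat w).$$

If $\hat w\notin\mathcal W_h$, it uses the min-max law from then on.

Otherwise it passes the measured states to a copy of Algorithm 1 that has not been told about the probe. We keep the symbols $z_s,\Theta_s,\mu_s,\omega_s,\Delta_s$ for the quantities computed by the copy. Let $\sigma$ be the first $s>t$ with $\Theta_s\ne\Theta$. Let $\tau$ be the first $s\in[t+2,t+k]$ such that

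$$s<\sigma,\qquad \mu_s\ge\rho,\qquad |m^\top\lambda(z_s)|\ge\varepsilon\|m\|,$$

with $\tau=\infty$ if there is none. Before $\min\{\sigma,\tau\}$ the policy applies the inputs of the copy. At time $\tau$ it adds $v=-c_1\alpha e$ to the input of the copy, where $\alpha=m^\top\lambda(z_\tau)$. From time $\min\{\sigma,\tau+1\}$ it uses the min-max law. The constant $c_1$ is chosen so that $\|v\|\le a_0$ and $Lc_1\le1/4$. All the resulting state-input pairs lie in $\mathcal Z(\Theta)$.

We apply (11) with $j=k+1$. By (12) and (13), the term at time $t$ has expectation at least $-Ca^2-C\mathcal E_t$. By (12) and $|\alpha|\|g\|\le\alpha^2/4+\|g\|^2$, the later terms sum to at least $H=H_1-H_2$, where

$$H_1=c_1\gamma^{\tau-t}\big[\alpha\,\lambda(z_\tau)^\top(\xi-\bar\xi)-\alpha^2/2\big]\,1\{\hat w\in\mathcal W_h,\ \tau<\infty\},$$

$$H_2=C\,1\{\hat w\in\mathcal W_h\}\sum_{s=t+1}^{\min\{\tau,\sigma-1,t+k\}}\big(\Delta_s+\omega_s+\|g(z_s)\|^21\{\mu_s\ge\rho\}\big).$$

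Both are bounded functions of $\theta^*$ and of the state path stopped at $\min\{\sigma,\tau,t+k\}$. Writing $\mathbb E'$ for expectation under the comparison policy, and using $D_t\le\mathcal E_t$, we have

$$\mathbb E'H\le Ca^2+C\mathcal E_t.\tag{14}$$

*Step 4: evaluation of $\mathbb E'H$.* The same functions of the stopped path can be evaluated under two other laws. The first is the actual closed-loop law $\mathbb P_t$, under which the copy is Algorithm 1 itself. The second, $\mathbb P^0$, has $x_{s+1}=y_{\bar\theta}(z_s)+w_s$ for $s\ge t$, with $\theta^*\sim\pi_t$ independent of the path. Before stopping, their transition densities differ by at most $\Omega(\omega_s)$ in $L^1$. Replacing the transitions one at a time gives

$$\|\mathbb P_t-\mathbb P^0\|_{1}\le\mathbb E_t\sum_{s=t}^{t+k}\Omega(\omega_s)\le\mathcal E_t.\tag{15}$$

Let $\Lambda=1\{\hat w\in\mathcal W_h\}f(\hat w-a\xi)/f(\hat w)$, so that $0\le\Lambda\le\bar f/h$. Put $\delta=\Phi_t(\theta^*-\bar\theta)$. Given $\theta^*$, the density of $\hat w$ is $f(\cdot-a\xi-\delta)$ under the comparison policy and $f(\cdot-\delta)$ under $\mathbb P_t$. On $\mathcal W_h$, the former differs from $\Lambda$ times the latter by at most $(1+\bar f/h)\Omega(\omega_t)$ in $L^1$. Given $\theta^*$ and $\hat w\in\mathcal W_h$, the rest of the stopped path has the same law in both cases. Hence

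$$\mathbb E'H\ge\mathbb E_t[\Lambda H]-C\mathcal E_t/h\ge\mathbb E^0[\Lambda H_1]-C\mathcal E_t/h,$$

where the second inequality uses (13) for $H_2$ and (15) for $H_1$.

Under $\mathbb P^0$ we may integrate over $\theta^*$ with the path fixed. On $\{\hat w\in\mathcal W_h\}$, this replaces $\Lambda$ by $f_a(\hat w)/f(\hat w)$, and $\Lambda(\xi-\bar\xi)$ by $m\,f_a(\hat w)/f(\hat w)$. The bracket in $H_1$ thus becomes $\alpha^2/2\ge\varepsilon^2\|m\|^2/2$. Define

$$\psi=1\{\hat w\in\mathcal W_h\}\,\|m\|^2f_a(\hat w)/f(\hat w)\le C/h .$$

Using (15) again, we obtain

$$\mathbb E'H\ge c\,\mathbb E_t[\psi\,1\{\tau<\infty\}]-C\mathcal E_t/h.\tag{16}$$

Suppose that $m\ne0$, that $\mu_s\ge\rho$ for some $s\in[t+2,t+k]$, and that $\tau=\infty$. Then one of the following occurs:

- $\sigma\le t+k$;
- $\|g(z_s)\|>\varepsilon$ at such a time $s<\sigma$;
- $x_s\in\mathcal N(m/\|m\|)$ for some $s\in[t+2,t+k]$.

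The first two have $\mathbb P_t$-probability at most $C\mathcal E_t$, by Lemma 1(a) and (13). The third has $\mathbb P_{t+1}$-probability at most $q/2$ by Step 2, since each of these states has conditional density at most $\bar f$. As $\psi$ is known at time $t+1$,

$$\mathbb E_t[\psi\,1\{\tau<\infty\}]\ge\mathbb E_t[\psi\,(q_{t+1}-q/2)]-C\mathcal E_t/h\ge\tfrac q2\,\mathbb E^0\psi-C\mathcal E_t/h .$$

Finally $\mathbb E^0\psi=J_h(a,\pi_t)$. Combining this with (14) and (16) proves (10). ∎

### 3.4 Recurrence of inactive constraints

Lemma 6 needs a positive margin when the probe is applied and again when its result is used. The following condition guarantees this. Part (a) says that the stage cost near the constraints exceeds the cost per step that can be guaranteed without learning.

**Assumption 5 (Margin).** There exist $\rho,\eta>0$ such that:

(a) For every $\Theta$ and $z\in\mathcal Z(\Theta)$, if $\ell(z)\le(1-\gamma)S_\Theta(x)+\eta$ then $\mu_\Theta(z)\ge\rho$.

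(b) There is a nonempty compact convex set $\mathcal X_T\subseteq\mathcal X$ in which every $x$ admits $u\in\mathcal U$ with $y_\theta(z)\oplus\mathcal W\oplus\rho\mathbb B\subseteq\mathcal X_T$ for all $\theta\in\Theta_0$.

**Remark 7.** Part (a) can be checked with the usual ingredients of tube MPC. Let $u=Kx$ have a constraint-admissible robustly invariant set containing the origin, and let $P\succ0$ satisfy

$$P\succeq Q+K^\top RK+(A(\theta)+B(\theta)K)^\top P(A(\theta)+B(\theta)K)\qquad\forall\theta\in\Theta_0 .$$

Suppose that, for some $\ell_0>\mathbb E\,w^\top Pw$, the ellipsoid $\{\ell\le\ell_0\}$ lies in $\mathcal Z(\Theta_0)$ with margin at least $\rho$. Then (a) holds for all $\gamma$ sufficiently close to 1.

To see this, note that $(1-\gamma)S_\Theta(0)\le\mathbb E\,w^\top Pw$. With probability at least $1/2$ the disturbance is at a fixed positive depth in $\mathcal W$, and then the next state lies in $(1-c)\mathcal X(\Theta)$. Convexity and (7) give $\sup S_\Theta\le S_\Theta(0)+2\bar\ell/c$, with $c$ independent of $\gamma$ and $\Theta$. So $(1-\gamma)S_\Theta+\eta\le\ell_0$ for small $\eta$ and $1-\gamma$, and $\mu_\Theta\ge\mu_{\Theta_0}$. The condition concerns a region of root-mean-square size, and does not require the constraints to be inactive in steady state.

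Under Assumption 5(a), put $N_0=3+\lceil(\bar S+1)/\eta\rceil$.

**Lemma 8.** (a) Under Assumption 5(a), with $k=N_0-1$ and $q=\eta/(k(\eta+\bar\ell))$, we have $q_{t+1}\ge q$ for all $t$.

(b) Without Assumption 5, the following holds a.s. on the event $\limsup_TT^{-1}\sum_{t<T}\mu_t>0$. There exist a rational $\rho>0$, an integer $k\ge2$, and an infinite sequence of times along which $\mu_t\ge\rho$ and $\mathbb E_t(\frac12-q_{t+1})^+\to0$.

**Proof.** (a) By (9),

$$\ell(z_s)-(1-\gamma)V_s\le\gamma(V_s-\mathbb E_sV_{s+1})+(s+1)^{-2}.$$

The left side is at least $\eta-(\eta+\bar\ell)1\{\mu_s\ge\rho\}$. Summing over $s\in[t+2,t+k]$ gives

$$(\eta+\bar\ell)\,\mathbb E_{t+1}\sum_s1\{\mu_s\ge\rho\}\ge(k-1)\eta-\bar S-1\ge\eta .$$

The expectation is at most $kq_{t+1}$.

(b) For some rational $\rho>0$, the set $\mathcal T=\{t:\mu_t\ge3\rho\}$ has positive upper density. Let $Y_t$ be the indicator that $t\in\mathcal T$ and $\mathcal T$ misses $[t+2,t+k]$. At most two of any $k$ consecutive $Y_t$ are nonzero. The martingale strong law, applied on each residue class modulo $k$, gives

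$$\limsup_TT^{-1}\sum_{t<T}\mathbb E_tY_t\le2/k\quad\text{a.s.},$$

simultaneously for all rational $\rho$ and all $k$. Thus for any $\varepsilon_0>0$ and sufficiently large $k$, infinitely many $t\in\mathcal T$ satisfy $\mathbb E_tY_t\le\varepsilon_0$.

We must show that the margin also returns after the rare disturbances near the boundary of $\mathcal W$. Consider the Markov chain $x^+=y_{\bar\theta_t}(x,\kappa_{\Theta_t}(x))+w$. Let $\hat q_t(x)$ be the probability that, started at $x$, it has $\Theta_t$-margin at least $2\rho$ at one of the steps $1,\dots,k-1$.

Couple this chain to the closed loop from time $t+1$. As long as the states agree and $\Theta_s=\Theta_t$, (8) shows that the transition means differ by at most $\omega_s+C\Delta_s^{1/2}$ and the margins by at most $C\Delta_s^{1/2}$. By Lemmas 1(a) and 5 and by (1), with $\mathbb P_t$-probability tending to 1 the states agree up to time $t+k$ and the margins differ by at most $\rho$. Also, the conditional law of $x_{t+1}$ is within $\Omega(\omega_t)$ in $L^1$ of that of $\bar y_t+w$, where $\bar y_t=y_{\bar\theta_t}(z_t)$. For $t\in\mathcal T$ we therefore have

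$$\mathbb E_w[1-\hat q_t(\bar y_t+w)]\le\mathbb E_tY_t+o(1),\qquad \mathbb E_t(\tfrac12-q_{t+1})^+\le\mathbb E_w(\tfrac12-\hat q_t(\bar y_t+w))^++o(1).\tag{17}$$

For these $t$, the function $S=S_{\Theta_t}$ is uniformly Lipschitz on $\bar y_t\oplus\mathcal W$. For $x,x'$ in this set, strong convexity in (7) gives

$$c\|\kappa_{\Theta_t}(x)-\kappa_{\Theta_t}(x')\|^2\le S(x)+S(x')-2S\big(\tfrac{x+x'}2\big)\le C\|x-x'\| .$$

Since $\hat q_t(x)$ depends on $x$ only through the first transition, $|\hat q_t(x)-\hat q_t(x')|\le\Omega(C\|x-x'\|^{1/2})$, uniformly in $k$. Hence there is $\varepsilon_0>0$, depending on $\rho$ but not on $k$, such that $\mathbb E_w[1-\hat q_t(\bar y_t+w)]\le2\varepsilon_0$ forces $\hat q_t\ge1/2$ on all of $\bar y_t\oplus\mathcal W$. Choose $k$ and the sequence of times for this $\varepsilon_0$, and apply (17). ∎

### 3.5 Closed loop parameter convergence

**Theorem 9.** Let Assumptions 1, 2 and 4 hold, and apply Algorithm 1.

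(a) If $I_f=\infty$ and $N=\infty$, then with probability 1 at least one of the following holds: $\pi_t$ converges weakly to the point mass at $\theta^*$, or $T^{-1}\sum_{t<T}\mu_t\to0$.

(b) If Assumption 5(a) holds and $N_0\le N\le\infty$, then with probability 1

$$\lim_{t\to\infty}\mathbb E_t\|\theta^*-\bar\theta_t\|^2\le C\,I_f^{-1/2}.$$

For given $\rho$ and $\eta$, the constant does not depend on $\pi_0$ or $N$, and depends on $f$ only through $\bar f$ and $\mathcal W$. In particular, $\bar\theta_t\to\theta^*$ a.s. if $I_f=\infty$.

**Proof.** In case (a), work on the event that the average margin does not tend to zero, and take $\rho,k$ from Lemma 8(b) with $q=1/2$. In case (b), take $\rho,k,q$ from Lemma 8(a). Then $\mu_t\ge\rho$ infinitely often by the conditional Borel–Cantelli lemma.

In both cases, Lemmas 1(a), 5 and 8, the convergence of $\bar\theta_t$, and (1) give a sequence of times with $\mu_t\ge\rho$ and $\mathcal E_t\to0$. By Lemmas 6 and 2(a), $J_h(a,\pi_\infty)\le Ca^2$ for all $|a|\le a_0$ and $h\in(0,1]$. Let $h\downarrow0$ and apply Lemma 2(b) to each coordinate vector $e$. This yields

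$$\lim_t\mathbb E_t\|B(\theta^*)-B(\bar\theta_t)\|^2\le C\,I_f^{-1/2}.\tag{18}$$

In case (a) the constant is random but finite, and the right side is zero.

It remains to treat $A$. Let $\tilde A_t=A(\theta^*)-A(\bar\theta_t)$ and $M_t=\mathbb E_t[\tilde A_t^\top\tilde A_t]$, which converges a.s. By the definition of $\omega_{t+1}$,

$$x_{t+1}^\top M_{t+1}x_{t+1}\le2\omega_{t+1}^2+C\,\mathbb E_{t+1}\|B(\theta^*)-B(\bar\theta_{t+1})\|^2 .$$

Apply $\mathbb E_t$. By (1), replacing $M_{t+1}$ by $M_t$ changes the left side by $o(1)$. Also $\mathbb E_t[x_{t+1}^\top M_tx_{t+1}]\ge c\operatorname{tr}M_t$, because $x_{t+1}$ has a bounded density on a bounded set. So $\lim_t\operatorname{tr}M_t$ is at most a constant times the left side of (18). Assumption 2(a) now gives the bound for $\theta^*$. On the event that $\pi_\infty$ has zero variance, it is a.s. the point mass at $\theta^*$. ∎

Concentration of the posterior does not by itself relax the constraints, which depend on $\Theta_t$. For truncated densities this set converges as well.

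**Theorem 10.** Let Assumptions 1–4 and 5(a) hold, and let $N_0\le N\le\infty$. Then $\Theta_t\to\{\theta^*\}$ a.s., and for $T\ge3$

$$\mathbb E\operatorname{diam}\Theta_T\le C\,T^{-1/6}\log^2T .$$

If Assumption 5(b) also holds, then

$$c\,\mathbb E\|u_T-\kappa_*(x_T)\|^2\le\mathbb E\Big[\sum_{s\ge T}\gamma^{s-T}\ell(z_s)-S_*(x_T)\Big]\le C\,T^{-1/6}\log^2T .$$

**Proof.** Take $\rho,k,q$ from Lemma 8(a). By Lemma 5 and orthogonality of the increments of the bounded martingale $\bar\theta_t$, we have $\sum_{t<T}\mathbb E\mathcal E_t\le C\log^2T$.

Fix a coordinate vector $e$ and a facet normal $\nu$. Let $b_t$ be the range of $\nu^\top B(\theta)e$ over $\Theta_t$, and put $h=\min\{1,\min_{\mathcal W}f\}$, so that $J_h=J_0$. On the event of Lemma 1(b), at every $t<T$ with $\mu_t\ge\rho$, Lemmas 2(c) and 6 give

$$c\,a\,b_t^3/\log^4T\le Ca^2+C\mathcal E_t\qquad(0<a\le c).$$

Choosing $a$ to be a small multiple of $b_t^3/\log^4T$ gives $b_t^6\le C\mathcal E_t\log^8T$. By Lemma 8(a) and Azuma's inequality on disjoint windows, there are at least $cT$ such times except with probability $C/T$. Since $b_t$ is bounded and nonincreasing,

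$$\mathbb E\,b_T^6\le CT^{-1}\log^{10}T .$$

Let $\hat b_t$ be the sum of $b_t$ over all $e$ and $\nu$. The facet normals span $\mathbb R^{n_x}$, so $\|B(\theta)-B(\theta')\|\le C\hat b_t$ on $\Theta_t$. Let $\theta,\theta'$ attain the diameter of $\Theta_t$, and put $M=A(\theta)-A(\theta')$. If $\Theta_{t+1}=\Theta_t$, then $\|Mx_{t+1}\|\le\omega_{t+1}+C\hat b_t$. Also $\mathbb E_t\|Mx_{t+1}\|\ge c\|M\|$. By Lemma 1(a) and Assumption 2(a),

$$\operatorname{diam}\Theta_t\le C(\hat b_t+\omega_t+\mathbb E_t\omega_{t+1}).$$

Averaging over $t\in[T/2,T]$ and using Lemma 1(b) proves the first bound. Almost sure convergence follows because the sets are nested.

Now assume 5(b). We claim that for $\Theta\ni\theta^*$,

$$\int_{\mathcal X(\Theta)}(S_\Theta-S_*)\,dx\le C\operatorname{diam}\Theta.\tag{19}$$

Let $\epsilon=\max_z\|\Phi(z)\|\operatorname{diam}\Theta/\rho$. We may suppose that $0<\epsilon<1$. For $x'\in\mathcal X(\{\theta^*\})$ put $z'=(x',\kappa_*(x'))$. For $x''\in\mathcal X_T$ let $z''$ be given by Assumption 5(b). With $z=(1-\epsilon)z'+\epsilon z''$, $\theta\in\Theta$ and $w\in\mathcal W$,

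$$y_\theta(z)+w=(1-\epsilon)\big[y_{\theta^*}(z')+w\big]+\epsilon\big[y_\theta(z'')+w+\tfrac{1-\epsilon}{\epsilon}\Phi(z')(\theta-\theta^*)\big].$$

The second bracket lies in $\mathcal X_T$. Hence $(1-\epsilon)\mathcal X(\{\theta^*\})\oplus\epsilon\mathcal X_T$ is robust control invariant for $\Theta$, and is contained in $\mathcal X(\Theta)$.

Let $s$ be the supremum of $S_\Theta((1-\epsilon)x'+\epsilon x'')-(1-\epsilon)S_*(x')$ over $x',x''$. Substituting $z$ in (7) gives $s\le\epsilon\bar\ell+\gamma s$, so $s\le\epsilon\bar S$. Fix $x''$ and integrate over $x'$. The nested sets

$$(1-\epsilon)\mathcal X(\{\theta^*\})+\epsilon x''\ \subseteq\ \mathcal X(\Theta)\ \subseteq\ \mathcal X(\{\theta^*\})$$

differ in volume by $O(\epsilon)$, and the change of variables has Jacobian $(1-\epsilon)^{n_x}$. This proves (19).

Given $\theta^*$ and the history up to $T-1$, the state $x_T$ has density at most $\bar f$ on $\mathcal X(\Theta_{T-1})$. The integrand in (19) is nonnegative and $V_T\le S_{\Theta_{T-1}}(x_T)$. Therefore

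$$\mathbb E[V_T-S_*(x_T)]\le C\,\mathbb E\operatorname{diam}\Theta_{T-1}.$$

Iterating (9) gives $\mathbb E\sum_{s\ge T}\gamma^{s-T}\ell(z_s)\le\mathbb EV_T+CT^{-2}$, which proves the upper bound on the excess cost. By telescoping, the excess cost equals $\mathbb E\sum_{s\ge T}\gamma^{s-T}\Delta_{\{\theta^*\}}(z_s)$. The lower bound now follows from (8). ∎

## 4 Examples

### 4.1 Finite Fisher information

**Theorem 11.** Let $f$ satisfy Assumption 1 with $I(d)<\infty$ for some unit vector $d$, and let $\gamma\in(0,1)$. There is a system satisfying Assumptions 2, 4 and 5, with a uniform prior of variance at least $cI(d)^{-1/2}$, for which the following hold for every horizon $N$. The infimum in Algorithm 1 is attained uniquely along the closed loop. Under exact minimization,

$$\pi_t=\pi_0,\qquad\Theta_t=\Theta_0\qquad\text{for all }t,$$

and the expected excess cost in Theorem 10 is bounded away from zero. The constant $c$ depends only on $\gamma$ and $\mathcal W$.

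**Proof.** Let $\bar w=\max_{\mathcal W}\|w\|$ and $\bar r=8\bar w$. Take $n_u=p=1$, $\mathcal X=\bar r\mathbb B$, $\mathcal U=[-\bar r,\bar r]$, $x_0=0$ and $\ell(z)=\|z\|^2$. Define $P_d\ge1$ and $\kappa_0\in(0,1/2)$ by

$$P_d=1+\frac{\gamma P_d}{4(1+\gamma P_d)},\qquad\kappa_0=\frac{\gamma P_d}{2(1+\gamma P_d)}.$$

The system is

$$x^+=\tfrac12x+du+\theta\,d\,v+w,\qquad v:=u+\kappa_0d^\top x .$$

The prior is uniform on $[-\varepsilon,\varepsilon]$, where

$$\varepsilon^4=\min\Big\{\frac1{16},\ \frac{1-\gamma}{8\gamma\bar r^2I(d)}\Big\},$$

and $\Theta_0$ is any closed interval between $[-\varepsilon,\varepsilon]$ and $[-\frac12,\frac12]$. Taking $\varphi(w)=d^\top w$ on $\mathcal W$ in (3) gives $I(d)\ge\bar w^{-2}$. Hence the prior variance $\varepsilon^2/3$ is at least $cI(d)^{-1/2}$.

Let $P$ be symmetric, with eigenvalue $P_d$ along $d$ and $(1-\gamma/4)^{-1}\ge P_d$ on $d^\perp$. Put $\hat V(x)=x^\top Px+\frac\gamma{1-\gamma}\mathbb E\,w^\top Pw$. Direct expansion gives

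$$\ell(z)+\gamma\,\mathbb E\hat V(y_\theta(z)+w)-\hat V(x)=\big(1+\gamma P_d(1+\theta)^2\big)v^2+2\kappa_0\theta\,(d^\top x)\,v.\tag{20}$$

We first check the assumptions. The symmetric matrix $A(\theta)$ has eigenvalues in $[\frac14,\frac34]$. Thus $u=0$ gives $\mathcal X(\Theta)=\mathcal X$, and Assumption 5(b) holds with $\mathcal X_T=\mathcal X$ and $\rho=\bar w$. The law $v=0$ is feasible, so $S_\Theta\le\hat V$ by (20). With $\eta=2\gamma\bar w^2$, the inequality $\ell(z)\le(1-\gamma)\hat V(x)+\eta$ implies

$$\tfrac{3\gamma}4\|x\|^2+(1-\tfrac\gamma4)u^2\le3\gamma\bar w^2 .$$

Then $\|z\|\le2\bar w$ and $\|y_\theta(z)\|\le4.5\bar w$, so Assumption 5(a) holds.

Next we bound what any policy can learn. We have

$$\int\big(\sqrt{f(w-sd)}-\sqrt{f(w)}\big)^2dw\le I(d)s^2/4 .$$

For a Gaussian smoothing of $f$ this follows by integrating $d^\top\nabla\sqrt f$ along $d$. Smoothing does not increase (3), so the bound passes to the limit.

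Let $\theta,\theta'$ be independent with law $\pi_t$, let $L_\theta$ be the density of $x_{t+1}$ given $\theta$ and the past, and let $\bar L=\mathbb EL_\theta$. Then

$$(\bar\theta_{t+1}-\bar\theta_t)\bar L=\tfrac12\mathbb E[(\theta-\theta')(L_\theta-L_{\theta'})].$$

By the Cauchy–Schwarz inequality, the square of this is at most $\bar L\,\mathbb E[(\theta-\theta')^2(\sqrt{L_\theta}-\sqrt{L_{\theta'}})^2]$. Dividing by $\bar L$ and integrating gives $\mathbb E_t(\bar\theta_{t+1}-\bar\theta_t)^2\le4\varepsilon^4I(d)v_t^2$. Since $\bar\theta_0=0$, the choice of $\varepsilon$ yields

$$\bar r^2\sum_t\gamma^t\,\mathbb E\bar\theta_t^2\le\tfrac12\sum_t\gamma^t\,\mathbb Ev_t^2 .$$

By (20), every feasible policy, started at any $x\in\mathcal X$ with prior $\pi_0$, satisfies

$$\mathbb E\sum_t\gamma^t\ell(z_t)-\hat V(x)\ge\sum_t\gamma^t\,\mathbb E\big(v_t^2-\bar r|\bar\theta_tv_t|\big)\ge\tfrac14\sum_t\gamma^t\,\mathbb Ev_t^2 .$$

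Hence $V^\infty(x,\Theta_0,\pi_0)=\hat V(x)$, with unique minimizer $v=0$. Because $V^\infty\le V^j\le S_\Theta\le\hat V$ for all $j$, the same is true for every horizon. This input makes the next state independent of $\theta$, so $\Theta_t$ and $\pi_t$ never change.

Finally, for known $\theta^*$ the minimizer of (20) has $|v|\le\bar r/4$ and is feasible. The coefficient of $v^2$ is at most 4, so

$$\hat V(x)-S_*(x)\ge(\kappa_0\theta^*d^\top x)^2/4 .$$

At $x=x_T$, $T\ge1$, the expectation of this is at least $\kappa_0^2\varepsilon^2\,\mathbb E(d^\top w)^2/12$. ∎

Taking $\Theta_0=[-\frac12,\frac12]$ and $f\propto(1-w^2)^\alpha$ with $\alpha\downarrow1$ shows that the order $I_f^{-1/2}$ in Theorem 9(b) cannot be improved.

The verification of Assumption 5 above did not use $I(d)<\infty$. For the same plant with a truncated density and a uniform prior on a symmetric $\Theta_0$, Theorem 10 therefore applies. In contrast, the certainty equivalence law based on the posterior mean is $v=0$, and it never learns. Convergence is thus due to probing that the dual controller chooses for itself.

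### 4.2 Permanently active constraints and singular dynamics

The second alternative in Theorem 9(a) cannot be removed. Consider

$$x^+=x+u_1+\theta u_2+w,\qquad \mathcal X=\mathcal W=\Theta_0=[-1,1],\quad\mathcal U=[-1,1]^2,$$

with uniform $w$ and $\theta^*$, and $\ell(z)=\|z\|^2$. Robust feasibility forces $u=(-x,0)$. The margin is always zero and nothing is learned, although $I_f=\infty$. A controller that knew $\theta^*$ would use the cheaper input $-x(1,\theta^*)/(1+\theta^{*2})$.

Assumption 2(c) cannot be removed either. For $x^+=\theta u+w$ with large symmetric constraint intervals, $u=0$ is the unique optimal input for every parameter. The margin is positive, but the exact dual controller learns nothing.

## 5 Conclusions

For constrained linear systems with a nonsingular state matrix that satisfy the margin condition, the Fisher information of the disturbance decides whether optimal dual control can dispense with PE conditions. If it is infinite in every direction, the regulation cost alone gives almost sure parameter convergence for every sufficiently long horizon. If it is finite in some direction, there are systems on which the optimal controller never learns, and the worst-case residual variance is of order $I_f^{-1/2}$. For truncated densities, the parameter set converges at a polynomial rate, and so does the control law when a terminal set with a margin exists.

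The exponent $1/6$ in Theorem 10 is not claimed to be optimal, and Theorem 11 does not assert failure for every system or prior. It remains open which tractable approximations of Algorithm 1 retain its convergence.
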